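\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{assumptions}{Assumptions}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathbf{MI}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\uA}{\overline{A}}
\newcommand{\lA}{\underline{A}}
\newcommand{\uB}{\overline{B}}
\newcommand{\lB}{\underline{B}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbullet\ \emph{#1.}}

\title{Learning in General-Sum Matching Games:\\ The Minimax Regret under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

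\begin{document}
\maketitle

\begin{abstract}
We determine the cost of learning a matching equilibrium from bandit feedback when matched agents play unknown \emph{general-sum} games. The existing guarantee covers zero-sum games, and it controls payoffs but not strategies. Our regret also charges every profitable deviation inside a match, so it vanishes exactly at equilibria. With $n\le N$ agents on the two sides and $m\times k$ games, we prove that the minimax regret is $\tilde\Theta\big(n(\eta Nmk)^{1/3}T^{2/3}\big)$ for all $T\ge Nmk/\eta^2$, where $\eta$ measures how far the games are from constant-sum. Thus any fixed departure from constant-sum rules out a worst-case $\sqrt T$ rate, although stable matchings and Nash equilibria can each be learned at that rate. The upper bound is attained by a single algorithm that does not know $\eta$. The same algorithm has $\tilde O(\sqrt T)$ regret in every constant-sum market and, with an instance-dependent constant, in almost every general-sum market. The minimax rate also holds for correlated equilibria, where the algorithm runs in polynomial time.
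\end{abstract}

\section{Introduction}
In many two-sided markets, the value of a match depends on what the partners do once they are together. A worker chooses how much effort to make, and a firm chooses how closely to supervise. An outcome in such a market lasts only if nobody wants to change either their partner or their behavior. Jackson and Watts \cite{JW08,JW10} call such an outcome a \emph{matching equilibrium}.

Athanasopoulos and Dimitrakakis \cite{AD} asked whether a platform can learn a matching equilibrium from noisy rewards. They obtained $\tilde O(\sqrt T)$ regret under two restrictions: the games are zero-sum, and the agents need only earn the value of their game, whether or not they play an equilibrium. They name general-sum games as the most direct open direction, and also ask for stronger convergence guarantees.

We remove both restrictions and identify the optimal regret.

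\subsection{Related work}
\textbf{Social games.} When payoffs are known, matching equilibria exist in every bipartite market \cite{JW08}; see also \cite{GL}. They can be found by treating each equilibrium of each pair as a contract and running the Gale--Shapley (GS) algorithm \cite{GS,HM}. The next example shows why this construction is fragile when payoffs must be estimated.

\begin{example}\label{ex}
A worker with outside option $0.9$ and a firm with outside option $0$ play the following game, where $\theta\in\{-\varepsilon,\varepsilon\}$ is unknown:
\[
\begin{array}{c|cc}
 &\text{trust}&\text{monitor}\\\hline
\text{work}&(1,\,1)&(0,\,1-\varepsilon)\\
\text{shirk}&(1+\theta,\,0)&(-\varepsilon,\,1-\varepsilon)
\end{array}
\]
If $\theta<0$, the only equilibrium is (work, trust), and the two should match. If $\theta>0$, the only equilibrium is mixed and pays the worker $1/2$, so they should stay apart. Finding the sign of $\theta$ takes about $\varepsilon^{-2}$ plays of (shirk, trust), and in each of them the firm has a large incentive to deviate.
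\end{example}

\textbf{Learning in two-sided matching.} Bandit learning of stable matchings goes back to \cite{DK,LMJ}; see \cite{AGD} for recent work with uncertainty on both sides. Jagadeesan et al.\ \cite{Jag} measure regret by the subsidies needed to stabilize the market, and prove $\tilde O(\sqrt T)$ bounds by optimism. In these models agents take no actions within a match. The closest work is \cite{AD}, whose analysis gives $\tilde O(n\sqrt{NmkT})$ for zero-sum games.\footnote{The bound is stated there as $\tilde O(\sqrt{nNmkT})$. The last Cauchy--Schwarz step of its proof counts $T$ observations, whereas there can be $nT$.} We know of no earlier regret bound for general-sum matching games.

\textbf{Learning in games.} In one zero-sum game with observed actions, the strategies played can have equilibrium gap $\tilde O(t^{-1/2})$ \cite{Hait,Zhang}. In one general-sum game, playing an equilibrium of the upper confidence matrices gives cumulative gap $\tilde O(\sqrt T)$ \cite{LYBJ}. That method finds \emph{some} equilibrium, whereas a stable market must withstand \emph{all} equilibria that a pair could move to. The exponent $2/3$ is known in other problems, including egalitarian bargaining \cite{Tossou} and persuasion with unknown rewards \cite{Bac}. In the latter, as here, it comes from the cost of testing incentive constraints.

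Our algorithm draws on two further ideas. The first is Harsanyi's linear tracing procedure \cite{H75}, which we apply to an optimistic game. The second is information-directed sampling \cite{RVR}, which is known to adapt between $\sqrt T$ and $T^{2/3}$ in linear partial monitoring \cite{KLK}.

\subsection{Contributions}
\paragraph{1) Regret formulation:} We extend matching instability to general-sum games and include the full equilibrium condition, for both Nash and correlated equilibria.

\paragraph{2) Algorithm and upper bound:} We give an algorithm with regret
\[
\tilde O\Big(n\sqrt{NmkT}+n(\eta Nmk)^{1/3}T^{2/3}\Big),
\]
which is not told $\eta$ (Theorem~\ref{thm:upper}). The main step is a lemma showing that a candidate equilibrium can be tested at a cost proportional to $\eta$, however damaging the tested deviations are on their own.

\paragraph{3) Lower bound:} We show that the second term is optimal in all six parameters at once (Theorem~\ref{thm:lower}). The exponent $2/3$ already appears for one pair playing a $2\times2$ game with a unique equilibrium.

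\paragraph{4) Generic markets:} For Nash equilibria, the same algorithm has $\tilde O(\sqrt T)$ regret for all payoffs outside a set of measure zero (Theorem~\ref{thm:generic}).

\paragraph{5) Extensions:} The upper bound carries over to Markov games. We also show how agents who run their own no-regret algorithms can form preferences, under a weaker notion of stability. Both questions were raised in \cite{AD}.

\paragraph{Paper structure.} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:setting} defines the problem. The algorithm is in Section~\ref{sec:algo}, the theorems are in Section~\ref{sec:results}, and open questions are in Section~\ref{sec:conc}. The proofs are in the Appendix.

\section{Preliminaries and Notation}\label{sec:prelim}
\textbf{Notation.} We write $[m]=\{1,\dots,m\}$ and $\ip{\sigma}{A}=\sum_{i,j}\sigma(i,j)A(i,j)$. A \emph{kernel} is a square row-stochastic matrix. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $T$ and the size of the market.

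\subsection{Two-player general-sum games}
A game between a row agent $p$ and a column agent $a$ is a pair $A,B\in[-1,1]^{m\times k}$. Its \emph{spread} is
\[
\max_{i,j}(A+B)(i,j)-\min_{i,j}(A+B)(i,j)\in[0,4].
\]
The spread is zero exactly when the game is constant-sum.

A \emph{profile} is a distribution $\sigma$ on $[m]\times[k]$ from a fixed class $\Pi$. In the \emph{Nash case}, $\Pi$ consists of the products $xy^\top$ of mixed strategies. In the \emph{correlated case}, it consists of all distributions. If the agents pass their actions through kernels $P$ and $Q$, then $\sigma$ becomes $P^\top\sigma Q$. Both classes are closed under this operation. Define
\[
\dev_p(\sigma,A)=\max_P\ip{P^\top\sigma}{A}=\sum_i\max_{i'}\sum_j\sigma(i,j)A(i',j),
\qquad
\dev_a(\sigma,B)=\max_Q\ip{\sigma Q}{B}.
\]
The gains from deviating are $\gap_p(\sigma)=\dev_p(\sigma,A)-\ip{\sigma}{A}$ and $\gap_a(\sigma)=\dev_a(\sigma,B)-\ip{\sigma}{B}$. For $\sigma=xy^\top$ this is the usual Nash gap, since $\dev_p(\sigma,A)=\max_i(Ay)_i$. An \emph{equilibrium} is a profile at which both gaps are zero. Every statement below covers both cases unless we say otherwise.

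\subsection{Two-sided matching with contracts}
The sides of the market are $\mathcal P$ and $\mathcal A$. The smaller has $n$ agents and the larger has $N$. Each agent $g$ has an outside option $o_g\in[-1,1]$. A \emph{contract} $(p,a,u,v)$ offers $u$ to $p$ and $v$ to $a$ if they match.

Given a finite set of contracts, GS \cite{GS,HM} works as follows. Each $p$ without a partner proposes their next contract with $u>o_p$, in decreasing order of $u$. Each $a$ holds the best proposal so far with $v>o_a$ and rejects the rest. Let $u_g$ be the payoff of $g$ in their final contract, or $o_g$ if $g$ ends unmatched. Then
\begin{equation}\label{eq:gs}
u_g\ge o_g\ \text{ for all }g,\qquad\text{and}\qquad u\le u_p\ \text{ or }\ v\le u_a\ \text{ for every contract }(p,a,u,v).
\end{equation}
Indeed, a contract with $u>u_p$ was proposed and rejected, and the payoff held by $a$ never decreases.

\section{Problem Setting}\label{sec:setting}
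\subsection{Learning Problem}
Every pair $e=(p,a)$ has an unknown game $(A_e,B_e)$ with spread $\eta_e$. At each step $t\in[T]$:
\begin{enumerate}
\item The platform selects a matching $\mu_t$ and a profile $\sigma_{t,e}\in\Pi$ for each $e\in\mu_t$.
\item Each matched pair plays actions $(i,j)\sim\sigma_{t,e}$ and receives rewards with means $A_e(i,j)$ and $B_e(i,j)$.
\item Each matched agent reports their own action and reward to the platform.
\end{enumerate}

\begin{assumptions}
(A1) The outside options are known. (A2) The agents follow the protocol and report truthfully. (A3) Rewards are drawn afresh at each play, from a law that depends only on $(e,i,j)$, and each is $1$-sub-Gaussian around its mean.
\end{assumptions}
These follow \cite{AD}, in the version where the platform sees the rewards and runs the algorithm.

\subsection{Equilibrium}
An \emph{outcome} $(\mu,\sigma)$ is a matching with a profile for each matched pair. Let $U_g$ be the expected payoff of agent $g$, with $U_g=o_g$ if $g$ is unmatched.

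\begin{definition}[Matching Equilibrium \cite{JW08,JW10}]
An outcome is a matching equilibrium if (i) $U_g\ge o_g$ for all $g$, (ii) every matched pair plays an equilibrium, and (iii) no pair $e=(p,a)\in\mathcal P\times\mathcal A$ has an equilibrium $\tau$ with $\ip{\tau}{A_e}>U_p$ and $\ip{\tau}{B_e}>U_a$.
\end{definition}

\paragraph{Challenges:} The value of a zero-sum game is monotone and Lipschitz in the payoffs. Equilibrium payoffs of general-sum games are neither, and the two natural forms of optimism both break down. The equilibria of the upper confidence game can omit a true equilibrium, because an unexplored deviation looks profitable. If we instead play the best profile that \emph{might} be an equilibrium, we may never sample the deviation that refutes it.

\subsection{Regret}
\begin{definition}[Matching Instability]
$\MI(\mu,\sigma)$ is the minimum of $\sum_g s_g$ over subsidies $s_g\ge0$ such that
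\begin{align}
&\min\big(\ip{\tau}{A_e}-U_p-s_p,\ \ip{\tau}{B_e}-U_a-s_a\big)\le0
&&\text{for all $e=(p,a)$ and all equilibria $\tau$ of $e$},\tag{C1}\label{C1}\\
&U_g+s_g\ge o_g&&\text{for all }g,\tag{C2}\label{C2}\\
&s_g\ge\gap_g(\sigma_e)&&\text{for all $e\in\mu$ and $g\in e$}.\tag{C3}\label{C3}
\end{align}
\end{definition}

\begin{proposition}\label{prop:mi}
\begin{enumerate}
\item $0\le\MI\le4N$, and $\MI=0$ if and only if the outcome is a matching equilibrium.
\item For zero-sum games in the Nash case, $\MI$ is at least the matching instability of \cite{AD}.
\item For $m=k=1$, $\MI$ is the subset instability without transfers of \cite{Jag}.
\end{enumerate}
\end{proposition}

\noindent\textbf{Regret:} The regret is $R_T=\sum_{t=1}^T\MI(\mu_t,\sigma_t)$. It is evaluated at the profiles used in each step, with no averaging of strategies over time or over the platform's randomization.

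\section{Algorithm}\label{sec:algo}
The algorithm first decides what to promise each agent, by running GS on optimistic contracts. It then decides how each matched pair should play in order to come close to the promise while testing it. We describe the objects for one pair and one step, and drop both indices.

\textbf{Confidence bounds.} Let $\ell=\log(2T^2N^2mk)$. Suppose that $(i,j)$ has been played $C\ge1$ times. Let $\uA(i,j)$ and $\lA(i,j)$ be the row agent's empirical mean plus and minus $\sqrt{2\ell/C}$, clipped to $[-1,1]$. Define $\uB$ and $\lB$ likewise, and let $w(i,j)=\min\{2,\sqrt{8\ell/C}\}$. For $C=0$, use the bounds $\pm1$ and $w(i,j)=2$. Entrywise,
\begin{equation}\label{eq:width}
0\le\uA-\lA\le w,\qquad 0\le\uB-\lB\le w.
\end{equation}

\textbf{Contracts.} A profile $\pi$ is \emph{plausible} if
\[
\dev_p(\pi,\lA)\le\ip{\pi}{\uA}\qquad\text{and}\qquad\dev_a(\pi,\lB)\le\ip{\pi}{\uB}.
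\]
For multiples $u,v\in[-1,1]$ of $1/T$, the contract $(p,a,u,v)$ is \emph{offered} if some plausible $\pi$ has $\ip{\pi}{\uA}\ge u-1/T$ and $\ip{\pi}{\uB}\ge v-1/T$. We fix one such $\pi$ and call it the \emph{anchor} of the contract.

\textbf{Price and information.} Given an anchor $\pi$, the \emph{price} of a profile $\sigma$ is $c(\sigma)=c_p(\sigma)+c_a(\sigma)\in[0,4]$, where
\begin{align*}
c_p(\sigma)&=\max\big\{\ip{\pi}{\uA},\ \dev_p(\sigma,\uA)\big\}-\ip{\sigma}{\lA},\\
c_a(\sigma)&=\max\big\{\ip{\pi}{\uB},\ \dev_a(\sigma,\uB)\big\}-\ip{\sigma}{\lB}.
\end{align*}
The price bounds both the shortfall from the promise and the gain from deviating. The \emph{information} of $\sigma$ is $I(\sigma)=\sum_{i,j}\sigma(i,j)w(i,j)^2$.

\begin{algorithm}[h]
\caption{Promise and Test}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Run GS on the offered contracts to obtain $\mu_t$.
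\For{each $e\in\mu_t$, with $\pi$ the anchor of its contract}
\State Compute the least price $c_0=\min_{\sigma\in\Pi}c(\sigma)$.
\State Among lotteries $\xi$ over $\Pi$ with $\E_\xi[c]\le2c_0$, choose one that maximizes $\E_\xi[I]$.
\State Draw $\sigma_{t,e}\sim\xi$, play it, and update the confidence bounds of $e$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The maximum in line 5 is attained, because the pairs $(\E_\xi[c],\E_\xi[I])$ form the convex hull of a compact planar set.

\textbf{Computation.} In the correlated case, $c$ is convex and $I$ is linear, so a lottery can be replaced by its mean. Each $\dev$ term is a sum of maxima of linear functions. Testing whether a contract is offered, and lines 4 and 5, are therefore linear programs of size polynomial in $m$ and $k$. There are at most $nN(2T+1)^2$ contracts, so the running time is polynomial in $N,m,k,T$. We claim no such bound in the Nash case. Even for one pair, a polynomial-time algorithm with our regret would find Nash equilibria to inverse-polynomial accuracy, which is PPAD-hard \cite{CDT}.

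\section{Results}\label{sec:results}
Let $D=mk\big(4+8\ell(1+\log T)\big)=\tilde O(mk)$.

\begin{theorem}\label{thm:upper}
In every market, with $\eta$ denoting the average of the spreads $\eta_e$, Algorithm~\ref{alg} satisfies
\[
\E[R_T]\le114\,n\sqrt{NDT}+51\,n(\eta ND)^{1/3}T^{2/3}+10n.
\]
\end{theorem}

To see where $\eta$ enters, let each agent follow the anchor with probability $1-\lambda$ and deviate with probability $\lambda$. Uniform deviations would cost order $\lambda$. We instead choose the two deviations to be optimistic best responses to each other. Their effects then cancel up to the variation in $A+B$, and the price is $O\big(\lambda\eta+\sqrt{I/\lambda}\big)$. Line 5 competes with every $\lambda$, which is why the algorithm does not need $\eta$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ with the following property. Let $m,k\ge2$ and $\eta\in(0,1]$, and fix any horizon and any sizes of the two sides. For every algorithm there is a market, with all spreads at most $\eta$ and unit-variance Gaussian rewards, in which
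\[
\E[R_T]\ge c_1\,n\min\big\{\eta T,\ (\eta Nmk)^{1/3}T^{2/3}\big\}.
\]
\end{theorem}

The proof uses \eqref{C1} only for two unmatched agents who have a strict pure equilibrium. It therefore also applies if current partners are not allowed to block, as in \cite{GL}.

When $T\ge Nmk/\eta^2$, the second term dominates in Theorem~\ref{thm:upper} and is the minimum in Theorem~\ref{thm:lower}. Also, the empty matching has instability at most $2n$. This gives our main conclusion.

\begin{corollary}[Minimax regret]
Let $m,k\ge2$, $\eta\in(0,1]$ and $T\ge Nmk/\eta^2$. The minimax regret over markets with spreads at most $\eta$ is
\[
\tilde\Theta\big(n(\eta Nmk)^{1/3}T^{2/3}\big).
\]
Over all general-sum markets, and for every $T$, it is $\tilde\Theta\big(n\min\{T,(Nmk)^{1/3}T^{2/3}\}\big)$.
\end{corollary}

The hard instances have an unused action that is almost a best response. Without such actions the $\sqrt T$ rate returns. Say that a game has \emph{margin} $\kappa\in(0,1]$ if, at every product profile with both gaps at most $\kappa$, every action whose payoff is within $\kappa$ of a best response has probability at least $\kappa$.

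\begin{theorem}\label{thm:generic}
In the Nash case, if all games have margin $\kappa$, then Algorithm~\ref{alg} satisfies
\[
\E[R_T]\le\frac{16}{\kappa}\,n\sqrt{NDT}+10n.
\]
For Lebesgue-almost every choice of payoff matrices, such a $\kappa>0$ exists.
\end{theorem}

\subsection{Extensions}
\textbf{Markov games.} Suppose that at each step a matched pair plays one episode of an unknown Markov game, and the platform sees the trajectory. The game has $S$ states, a fixed initial state, $H$ stages, $m\times k$ actions per state, and stage rewards in $[-1/H,1/H]$. Equilibria and spreads refer to the normal form, whose actions are the deterministic policies depending on past states and actions.

\begin{corollary}\label{cor:markov}
With suitable confidence bounds, Theorem~\ref{thm:upper} holds for Markov games with $D=\tilde O(H^2S^2mk)$.
\end{corollary}

\textbf{No-regret agents.} Now let the agents choose their own actions and observe only their own rewards. Divide time into blocks of $L$ steps, with a fixed matching in each block. Each agent \emph{scores} a partner by their lowest block-average reward with that partner so far, plus $\varepsilon$. Scores start at $1$ and are capped at $1$. The platform runs GS on the scores before each block. Call a distribution on action pairs an \emph{$\varepsilon$-coarse equilibrium} if neither agent gains more than $\varepsilon$ by switching to a fixed action.

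\begin{proposition}\label{prop:nr}
Suppose that in every block the empirical distribution of each matched pair is an $\varepsilon$-coarse equilibrium, and each agent's average reward is within $\varepsilon$ of their payoff $U_g$ under that distribution. Then there are subsidies, totaling at most $4nNL+4\varepsilon nT$ over the $T$ steps, such that in every block \eqref{C2} holds and every pair satisfies the inequality in \eqref{C1} for \emph{some} $\varepsilon$-coarse equilibrium $\tau$.
\end{proposition}

For bounded rewards, restarting Exp3.P \cite{Auer} in each block meets the hypothesis with high probability for $\varepsilon=\tilde O(\sqrt{(m+k)/L})$. For $T\ge N$, tuning $L$ gives a total of $\tilde O\big(n(N(m+k))^{1/3}T^{2/3}\big)$. The word ``some'' cannot be replaced by ``every'', since the hypothesis allows a pair to repeat a Pareto-dominated equilibrium forever.

\section{Conclusion and Future Work}\label{sec:conc}
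Matching equilibria can be learned in arbitrary general-sum markets. The optimal worst-case regret grows as $T^{2/3}$, and its coefficient scales with the cube root of the distance from constant-sum. One algorithm attains this rate and improves to $\sqrt T$ on constant-sum and generic markets.

Three questions remain. We have not shown that Theorem~\ref{thm:upper} is optimal for short horizons $T<Nmk/\eta^2$. Theorem~\ref{thm:generic} concerns Nash equilibria only, and the instance-dependent rate for correlated equilibria is open. Finally, Algorithm~\ref{alg} is centralized, and we do not know whether its dependence on $\eta$ can be achieved by agents who share no data.

\appendix
\section*{Appendix Outline}
Appendix~\ref{app:mi} proves Proposition~\ref{prop:mi}. Appendices~\ref{app:upper}, \ref{app:lower} and \ref{app:generic} prove Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:generic}. Appendix~\ref{app:ext} proves the two extensions.

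\section{Proof of Proposition~\ref{prop:mi}}\label{app:mi}
The feasible subsidies form a closed set that contains $s\equiv2$. Hence the minimum is attained and is at most $4N$. The vector $s=0$ is feasible exactly at a matching equilibrium.

In a zero-sum game all equilibria pay the value $V^\star$, so \eqref{C1} and \eqref{C2} are the constraints of \cite{AD}. Their remaining constraint is $s_g\ge V_g^\star-U_g$. It follows from \eqref{C3}, because a best response earns at least the value.

For $m=k=1$ all gaps vanish, and \eqref{C1} and \eqref{C2} are the constraints that define subset instability.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $\mathcal E_t$ be the event that, at the start of step $t$, every pair satisfies $\lA\le A\le\uA$ and $\lB\le B\le\uB$. For a fixed entry, agent and sample count, the interval fails with probability at most $2e^{-\ell}$. A union bound gives
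\begin{equation}\label{eq:bad}
\Pr(\neg\mathcal E_t)\le4TnNmk\,e^{-\ell}=\frac{2n}{TN}.
\end{equation}

\subsection{Per-step regret}
\begin{lemma}\label{lem:step}
On $\mathcal E_t$, for every realization of the lotteries, $\MI(\mu_t,\sigma_t)\le\sum_{e\in\mu_t}\big(c(\sigma_{t,e})+2/T\big)$.
\end{lemma}
\begin{proof}
Give each agent $g$ of a matched pair $e$ the subsidy $s_g=c_g(\sigma_{t,e})+1/T$, and give unmatched agents nothing. Constraint \eqref{C3} holds because $\gap_p(\sigma)\le\dev_p(\sigma,\uA)-\ip{\sigma}{\lA}\le c_p(\sigma)$, and likewise for $a$.

A matched row agent with anchor $\pi$ has $U_p+s_p\ge\ip{\pi}{\uA}+1/T\ge u_p$. Column agents are symmetric, and unmatched agents have $U_g=u_g$. Thus $U_g+s_g\ge u_g$ for all $g$, and \eqref{eq:gs} gives \eqref{C2}.

Let $\tau$ be an equilibrium of any pair $(p,a)$. It is plausible, since $\dev_p(\tau,\lA)\le\dev_p(\tau,A)=\ip{\tau}{A}\le\ip{\tau}{\uA}$, and likewise for $a$. Round its payoffs up to multiples $u,v$ of $1/T$. Then $(p,a,u,v)$ is offered. By \eqref{eq:gs}, either $\ip{\tau}{A}\le u_p$ or $\ip{\tau}{B}\le u_a$. This gives \eqref{C1}.
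\end{proof}

\subsection{Testing a plausible profile}
In this subsection we fix one pair and write $\eta$ for its spread.

\begin{lemma}[Optimistic tracing]\label{lem:trace}
On $\mathcal E_t$, for every plausible anchor $\pi$ and every $\lambda\in(0,1/2]$, there is $\sigma\in\Pi$ with
\[
c(\sigma)\le5\lambda\eta+20\sqrt{I(\sigma)/\lambda}.
\]
\end{lemma}
\begin{proof}
\step{Step 1. Construction} For kernels $P$ and $Q$, put $P_\lambda=(1-\lambda)\Id+\lambda P$ and $Q_\lambda=(1-\lambda)\Id+\lambda Q$. Consider the game in which the agents choose $P$ and $Q$ and receive $\ip{P_\lambda^\top\pi Q_\lambda}{\uA}$ and $\ip{P_\lambda^\top\pi Q_\lambda}{\uB}$. The strategy sets are polytopes and the payoffs are affine in each argument, so there is a Nash equilibrium $(P,Q)$. Set
\[
\sigma=P_\lambda^\top\pi Q_\lambda\in\Pi,\qquad V_p=\ip{P^\top\pi Q_\lambda}{\uA},\qquad V_a=\ip{P_\lambda^\top\pi Q}{\uB}.
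\]
Since $\lambda>0$, the optimality of $P$ means that $\ip{(P')^\top\pi Q_\lambda}{\uA}\le V_p$ for every kernel $P'$. Products of kernels are kernels, so $\dev_p(\sigma,\uA)\le V_p$. Taking $P'=\Id$ and using $\sigma=(1-\lambda)\pi Q_\lambda+\lambda P^\top\pi Q_\lambda$, we obtain
\begin{equation}\label{eq:chain}
\ip{\pi Q_\lambda}{\uA}\le\ip{\sigma}{\uA}\le\dev_p(\sigma,\uA)\le V_p.
\end{equation}

\step{Step 2. Widths} Write $\pi_{00}=\pi$, $\pi_{10}=P^\top\pi$, $\pi_{01}=\pi Q$ and $\pi_{11}=P^\top\pi Q$. Then
\[
\sigma=(1-\lambda)^2\pi_{00}+\lambda(1-\lambda)(\pi_{10}+\pi_{01})+\lambda^2\pi_{11}.
\]
Let $\tau$ be any of the six distributions $\pi_{00}$, $\pi_{10}$, $\pi_{01}$, $P^\top\pi Q_\lambda$, $P_\lambda^\top\pi Q$ and $\sigma$. As $\lambda\le1/2$, we have $\tau\le(2/\lambda)\sigma$ entrywise. By Jensen's inequality,
\[
\ip{\tau}{w}\le b:=\sqrt{2I(\sigma)/\lambda}.
\]
So by \eqref{eq:width}, an agent's lower, true and upper payoffs at any of these six distributions differ by at most $b$.

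\step{Step 3. The promise is almost kept} Let $\alpha_{rs}=\ip{\pi_{rs}}{A}$ and $\beta_{rs}=\ip{\pi_{rs}}{B}$. Plausibility gives $\alpha_{10}\le\ip{\pi_{10}}{\lA}+b\le\ip{\pi}{\uA}+b$. Together with the symmetric bound, this yields
\begin{equation}\label{eq:plaus}
\alpha_{10}\le\alpha_{00}+2b,\qquad\beta_{01}\le\beta_{00}+2b.
\end{equation}
Each sum $\alpha_{rs}+\beta_{rs}$ is an average of entries of $A+B$, so any two of them differ by at most $\eta$. Hence $\alpha_{01}\ge\alpha_{00}+\beta_{00}-\eta-\beta_{01}\ge\alpha_{00}-\eta-2b$. By \eqref{eq:chain},
\[
V_p\ge\ip{\sigma}{\uA}\ge(1-\lambda)\alpha_{00}+\lambda\alpha_{01}\ge\alpha_{00}-\lambda\eta-b.
\]
It follows that $\ip{\pi}{\uA}\le\alpha_{00}+b\le V_p+\lambda\eta+2b$ and that $\ip{\sigma}{\lA}\ge\alpha_{00}-\lambda\eta-2b$. Since also $\dev_p(\sigma,\uA)\le V_p$, we obtain the first bound below. The second is symmetric.
\begin{equation}\label{eq:each}
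c_p(\sigma)\le V_p-\alpha_{00}+2\lambda\eta+4b,\qquad c_a(\sigma)\le V_a-\beta_{00}+2\lambda\eta+4b.
\end{equation}

\step{Step 4. The two deviations cancel} By Step 2 and \eqref{eq:plaus},
\[
V_p+V_a\le(1-\lambda)(\alpha_{10}+\beta_{01})+\lambda(\alpha_{11}+\beta_{11})+2b\le\alpha_{00}+\beta_{00}+\lambda\eta+6b.
\]
Adding the two bounds in \eqref{eq:each} gives $c(\sigma)\le5\lambda\eta+14b$. Finally, $14\sqrt2<20$.
\end{proof}

Let $J=\E_\xi[I]$ be the information of the lottery chosen in line 5.

\begin{lemma}\label{lem:ratio}
If some $\sigma\in\Pi$ and $\Psi>0$ satisfy $c(\sigma)^2\le\Psi I(\sigma)$, then $c_0^2\le\Psi J$.
\end{lemma}
\begin{proof}
We may assume $c_0>0$. Consider the lottery that picks $\sigma$ with probability $c_0/c(\sigma)$ and a cheapest profile otherwise. Its expected price is at most $2c_0$. Therefore $J\ge c_0I(\sigma)/c(\sigma)\ge c_0c(\sigma)/\Psi\ge c_0^2/\Psi$.
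\end{proof}

\begin{lemma}\label{lem:price}
On $\mathcal E_t$, we have $\E_\xi[c]\le114\sqrt J+51(\eta J)^{1/3}$.
\end{lemma}
\begin{proof}
We may assume $c_0>0$. Apply Lemma~\ref{lem:trace} with $\lambda=\min\{1/2,\,c_0/(10\eta)\}$, taking $\lambda=1/2$ if $\eta=0$. Then $5\lambda\eta\le c_0/2\le c(\sigma)/2$, so $c(\sigma)^2\le1600I(\sigma)/\lambda$. Lemma~\ref{lem:ratio} gives $c_0^2\le1600J/\lambda$. Thus either $c_0^2\le3200J$ or $c_0^3\le16000\eta J$. The claim follows from $\E_\xi[c]\le2c_0$.
\end{proof}

\subsection{Main theorem}
Let $J_{t,e}$ be the information of the lottery of pair $e$ at step $t$. Set $J_{t,e}=0$ if $e\notin\mu_t$ or if $\mathcal E_t$ fails. In the remaining case, $J_{t,e}$ is the conditional expectation of $w(i,j)^2$ at the entry that is played. The successive plays of one entry contribute at most $4+\sum_{C=1}^T8\ell/C$. Hence
\begin{equation}\label{eq:sum}
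\E\sum_{t=1}^TJ_{t,e}\le D\qquad\text{for every pair }e.
\end{equation}

By \eqref{eq:bad} and Proposition~\ref{prop:mi}, the steps at which $\mathcal E_t$ fails add at most $8n$ to the expected regret. The terms $2/T$ in Lemma~\ref{lem:step} add at most $2n$. Since $\mathcal E_t$ is determined before the lotteries are drawn, Lemma~\ref{lem:price} gives
\[
\E[R_T]\le10n+\E\sum_{t=1}^T\sum_{e\in\mu_t}\Big(114\sqrt{J_{t,e}}+51(\eta_eJ_{t,e})^{1/3}\Big).
\]
The double sum has at most $nT$ terms, and there are $nN$ pairs. By H\"older's inequality and \eqref{eq:sum},
\[
\E\sum_{t,e}\sqrt{J_{t,e}}\le\sqrt{nT\cdot nND},\qquad
\E\sum_{t,e}(\eta_eJ_{t,e})^{1/3}\le(nT)^{2/3}\Big(D\sum_e\eta_e\Big)^{1/3}.
\]
Substituting $\sum_e\eta_e=nN\eta$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We place many copies of Example~\ref{ex} in the market. Most are spoiled by one hidden deviation, and the platform must find the few that are not.

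\step{Step 1. A random market} Assume $m\ge k$, exchanging the sides if necessary. The argument does not depend on which side has more agents. Let $K=\lfloor k/2\rfloor$ and $M=m-K$, so that $KM\ge mk/6$. Set
\[
\rho=\frac1{400},\qquad\varepsilon=\min\Big\{\rho,\ \frac1{20}\Big(\frac{NKM}{\eta^2T}\Big)^{1/3}\Big\},\qquad q=\frac1{4NK}.
\]
A \emph{candidate} $\gamma=(e,j)$ consists of a pair $e$ and an index $j\in[K]$. Independently for each candidate, let $\theta_\gamma=0$ with probability $q$, and otherwise let $\theta_\gamma$ be uniform on $[M]$. Call $\gamma$ \emph{sound} if $\theta_\gamma=0$ and \emph{flawed} otherwise.

The game of $e$ has $K$ work rows, $M$ shirk rows, $K$ trust columns and $k-K\ge1$ identical monitor columns:
\[
\begin{array}{c|cc}
&\text{trust }j&\text{monitor}\\\hline
\text{work }i&(\mathbf1[i=j],\ \mathbf1[i=j])&(0,\ 1-\varepsilon)\\
\text{shirk }r&(1-\varepsilon+2\varepsilon\mathbf1[\theta_{e,j}=r],\ 0)&(-\varepsilon,\ 1-\varepsilon)
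\end{array}
\]
Row agents have outside option $1-\rho$, and column agents have outside option $0$. The actual market multiplies all payoffs and outside options by $\eta/2$ and adds independent standard Gaussian noise to the rewards. The payoff sums in the table lie in $[0,2]$, so the actual spreads are at most $\eta$.

Instability scales linearly, and we measure it in the units of the table. Let $R$ be the expected regret in these units, averaged over $\theta$. We will show that $R>\rho\varepsilon nT$. Multiplying by $\eta/2$ and fixing the worst $\theta$ then proves the theorem.

The \emph{main cell} of a candidate $(e,j)$ is (work $j$, trust $j$). Its \emph{test cells} are (shirk $r$, trust $j$) for $r\in[M]$. The main cell of a sound candidate is a strict equilibrium with payoffs $(1,1)$.

\step{Step 2. Subsidies of a matched pair} Fix an outcome and optimal subsidies $s$. For a matched pair $e=(p,a)$, let $x_e$, $y_e$, $d_e$ and $z_e$ be the probabilities of sound main cells, flawed main cells, test cells and monitor columns, respectively.

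The column agent earns $x_e+y_e+(1-\varepsilon)z_e$ and could earn $1-\varepsilon$ by always monitoring. So \eqref{C3} gives
\begin{equation}\label{eq:d}
d_e\le1-x_e-y_e-z_e\le s_a+\varepsilon.
\end{equation}
The row agent earns at most $1-z_e+\varepsilon$, so \eqref{C2} gives $z_e\le s_p+2\rho$.

The row agent can also replace work $j$ by shirk $\theta_{e,j}$ for every flawed $(e,j)$. This gains $\varepsilon$ on the flawed main cells, loses nothing against the other trust columns, and loses at most $\varepsilon$ against monitoring. Thus $s_p\ge\varepsilon(y_e-z_e)$. Combining these inequalities,
\begin{equation}\label{eq:y}
y_e\le\frac{2s_p}{\varepsilon}+2\rho,\qquad 1\le x_e+\frac{3(s_p+s_a)}{\varepsilon}+5\rho.
\end{equation}

\step{Step 3. Sound candidates must be played} Call a sound candidate \emph{isolated} if no other sound candidate involves either of its agents. Let $\nu$ be the number of isolated candidates. Each candidate shares an agent with fewer than $2NK$ others, so $\E[\nu]\ge nNKq(1-2NKq)=n/8$.

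At most $2|\mu|$ isolated candidates involve a matched agent. Each of the others has two unmatched agents, for whom \eqref{C1} forces $s_p+s_a\ge\rho\ge\varepsilon$. We bound $|\mu|$ by summing the second inequality of \eqref{eq:y}, and obtain
\[
\nu\le2\sum_{e\in\mu}x_e+\frac{6\,\MI(\mu,\sigma)}{\varepsilon}+10\rho n.
\]
Let $X$, $Y$ and $W$ be the expected total numbers of plays of sound main cells, flawed main cells and test cells. Summing the last inequality, \eqref{eq:y} and \eqref{eq:d} over the run gives
\begin{equation}\label{eq:three}
\frac{nT}8\le2X+\frac{6R}\varepsilon+10\rho nT,\qquad Y\le\frac{2R}\varepsilon+2\rho nT,\qquad W\le R+\varepsilon nT.
\end{equation}

\step{Step 4. Sound candidates are hard to recognize} Fix $\gamma=(e,j)$ and condition on all other coordinates of $\theta$. Let $X_\gamma$ and $W_\gamma$ count the plays of its main cell and of its test cells. Put $\Lambda=M/(100\eta^2\varepsilon^2)$.

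Halt the run as soon as the test cells of $\gamma$ have been played more than $\Lambda$ times, before the rewards of that step are revealed. Let $\mathbb P_r$ be the law of the resulting history when $\theta_\gamma=r$. Let $f=T$ if the run is halted, and $f=X_\gamma$ otherwise. Then $f\in[0,T]$ is a function of this history, and in terms of the full run
\[
X_\gamma\le f\le X_\gamma+TW_\gamma/\Lambda.
\]

The markets with $\theta_\gamma=0$ and $\theta_\gamma=r$ differ in one mean, at (shirk $r$, trust $j$), and they differ there by $\eta\varepsilon$. At most $\Lambda$ plays of the test cells of $\gamma$ have their rewards revealed. The chain rule for relative entropy \cite[Chapter 15]{LS} therefore gives $\sum_{r=1}^M\mathrm{KL}(\mathbb P_0\|\mathbb P_r)\le\eta^2\varepsilon^2\Lambda/2$. By Pinsker's and Jensen's inequalities,
\[
\frac1M\sum_{r=1}^M\mathrm{TV}(\mathbb P_0,\mathbb P_r)\le\sqrt{\frac{\eta^2\varepsilon^2\Lambda}{4M}}=\frac1{20}.
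\]
Applying this to $f$ and averaging over the other coordinates,
\[
\E[X_\gamma\mid\gamma\text{ sound}]\le\E[X_\gamma+TW_\gamma/\Lambda\mid\gamma\text{ flawed}]+\frac T{20}.
\]
Multiply by $q$ and sum over the $nNK$ candidates. Since $q/(1-q)\le1/(2NK)\le1/2$, we get
\begin{equation}\label{eq:X}
2X\le Y+\frac{TW}{NK\Lambda}+\frac{nT}{40}.
\end{equation}

\step{Step 5. Conclusion} Suppose that $R\le\rho\varepsilon nT$. Then \eqref{eq:three} gives $Y\le4\rho nT$ and $W\le2\varepsilon nT$. Insert \eqref{eq:X} into the first inequality of \eqref{eq:three} and divide by $nT$:
\[
\frac18\le20\rho+\frac{200\eta^2\varepsilon^3T}{NKM}+\frac1{40}\le\frac1{20}+\frac1{40}+\frac1{40}=\frac1{10}.
\]
This is a contradiction.\qed

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
\step{Step 1. The regret bound} Work on $\mathcal E_t$ and fix a matched pair with anchor $\pi=xy^\top$. We find a profile $\sigma$ with $c(\sigma)^2\le64I(\sigma)/\kappa^2$.

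If some entry has $w(i,j)>\kappa/2$, take the point mass at $(i,j)$. Its price is at most $4$ and its information exceeds $\kappa^2/4$.

Otherwise all widths are at most $\kappa/2$, and we take $\sigma=\pi$. By plausibility, both true gaps of $\pi$ are at most $\kappa$. Let $i$ maximize $(\uA y)_i$. Its true payoff is within $\kappa/2$ of a best response, so $x_i\ge\kappa$. Plausibility also gives $(\lA y)_i\le\ip{\pi}{\uA}$. Hence
\[
c_p(\pi)=(\uA y)_i-\ip{\pi}{\lA}\le(wy)_i+\ip{\pi}{w}\le\frac2\kappa\ip{\pi}{w}\le\frac2\kappa\sqrt{I(\pi)}.
\]
The same bound holds for $c_a(\pi)$, so $c(\pi)^2\le16I(\pi)/\kappa^2$.

In both cases Lemma~\ref{lem:ratio} gives $\E_\xi[c]\le2c_0\le16\sqrt J/\kappa$. Using this in place of Lemma~\ref{lem:price} in Appendix~\ref{app:upper} proves the bound.

\step{Step 2. Almost every game has a margin} Harsanyi \cite{H73} proved that in almost every finite game, every Nash equilibrium gives positive probability to every pure best response. Suppose that such a game has no positive margin. Take a violating profile and action for each term of a sequence $\kappa\to0$. Along a subsequence, the action is fixed and the profiles converge. The limit is a Nash equilibrium in which a best response has probability zero, a contradiction. A game with margin $\kappa$ also has every smaller margin, so we may take the minimum over the finitely many pairs.\qed

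\section{Proofs of the extensions}\label{app:ext}
\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Lemmas~\ref{lem:step}--\ref{lem:price} do not depend on the number of actions. It is therefore enough to give confidence bounds in $[-1,1]$ for the normal form that satisfy \eqref{eq:width}, \eqref{eq:bad} and \eqref{eq:sum}.

For each pair and each tuple of stage, state and two actions, consider the vector formed by the two mean rewards and the transition law. Hoeffding's inequality, with a union bound over subsets of states, gives an $\ell_1$ confidence ball for this vector. After $C$ visits its diameter is $\zeta=\tilde O\big(\sqrt{S/\max\{1,C\}}\big)$, and all balls are valid at all times with probability at least $1-1/(TN)$.

For each pair of policies, let $\uA$, $\lA$, $\uB$ and $\lB$ be the largest and smallest expected returns over the Markov games whose parameters lie in these balls. Let $w=\max\{\uA-\lA,\uB-\lB\}$. Then \eqref{eq:width} holds, and so does \eqref{eq:bad} if $\mathcal E_t$ now denotes validity of the current balls.

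Compare any such game with the true one by exchanging one stage at a time. Continuation values lie in $[-1,1]$, so on $\mathcal E_t$ the returns differ by at most $\E\sum_{h=1}^H\zeta_h$. Here $\zeta_h$ is the diameter at the tuple visited at stage $h$ in the true game. Hence $w^2\le4H\,\E\sum_h\zeta_h^2$. There are $HSmk$ tuples, and the successive visits to one tuple contribute $\tilde O(S)$ to the sum of the $\zeta_h^2$. This gives \eqref{eq:sum} with $D=\tilde O(H^2S^2mk)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nr}]
Each score is at least the agent's payoff at some $\varepsilon$-coarse equilibrium of the corresponding game. This is trivial for the score $1$. Otherwise, take the empirical distribution of the block that set the score. In particular, scores are nonincreasing and stay in $[-1,1]$.

At each step of a block, pay each matched agent $2\varepsilon$ plus the amount by which their score for their partner falls at the end of the block. The new score is at most $U_g+2\varepsilon$, so $U_g+s_g$ is at least the old score, which is $u_g$. Both claims now follow from \eqref{eq:gs}, applied with one contract per pair.

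There are $2nN$ scores, and each falls by at most $2$ in total. The subsidies therefore sum to at most $4nNL+4\varepsilon nT$.
\end{proof}

\end{document}
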